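\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}

\title{Inverse optimal control of discounted polynomial systems at the parametric rate under observation noise of unknown distribution}
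\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inverse optimal control (IOC) infers the cost that an expert minimizes from its trajectories. For discounted nonlinear systems observed with noise, the available guarantee assumes that the noise distribution is known. It states that a Bellman residual vanishes as the sample size and two approximation degrees tend to infinity. We show that for polynomial dynamics and features, under controllability and excitation conditions, one needs neither the noise distribution nor an approximation of the value function. Two linear least-squares problems recover an identifiable cost from $M$ trajectories of fixed length at the optimal rate $M^{-1/2}$, at every noise level. This holds for deterministic systems and for stochastic systems with matched nonlinearities. For other stabilizable stochastic systems, and under actuator saturation, trajectories of length $O(\log M)$ give the same rate under an explicit variance condition, and a polynomial rate otherwise. The estimator uses only first-order optimality conditions. We prove that, for a nondegenerate expert that does not saturate, these conditions identify the cost exactly when global optimality does.
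\end{abstract}

\end{frontmatter}

\section{Introduction}

An optimal controller is only as good as its cost function, and a suitable cost is often easier to demonstrate than to write down. Inverse optimal control (IOC) estimates the cost from demonstrations. These are recorded by imperfect sensors, and estimators that ignore the sensor noise are in general inconsistent \cite{aswani}.

Wang, Ringh and Zhang \cite{source} recently proposed a convex IOC method for discounted nonlinear systems with noisy observations. They deconvolve the moments of the expert's occupation measure and approximate the value function by polynomials. They prove that a Bellman residual tends to zero in an iterated limit over the sample size and two polynomial degrees.

Three questions remain. The first is how fast the cost can be learned. A non-polynomial value function requires moments of unbounded order, whose variance grows rapidly under deconvolution. The second is whether the noise distribution has to be known, since the method uses all of its moments. The third is when the data determine the cost at all, a question that was explicitly left open in \cite{prior}. This paper addresses all three for polynomial systems, a class that contains both models tested in \cite{source}.

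\subsection{Related works}

Convex and statistically consistent IOC under observation noise is well developed for linear quadratic problems, see e.g.\ \cite{zhang}. Fast statistical rates are known for regularized experts that are observed without error \cite{fast}.

For deterministic nonlinear systems, many methods minimize the violation of first-order conditions \cite{keshavarz,molloy,jin}. In particular, the recovery matrix of Jin et al.\ \cite{jin} reduces these conditions to a finite window, and our deterministic residual is a polynomial form of that construction. The rank conditions in \cite{molloy,jin} are sufficient for recovery from exact data. Rickenbach et al.\ \cite{rickenbach} treat noisy data as an errors-in-variables problem and solve it by local optimization.

Our statistical tools originate in econometrics. Hansen and Singleton \cite{hansen} estimate preferences from Euler equations and instruments, and Alan et al.\ \cite{alan} allow for measurement error in consumption models. Moment corrections and instruments for polynomial errors-in-variables regression are due to Hausman et al.\ \cite{hausman}. The identity that separates signal from noise given a second measurement goes back to Kotlarski, see \cite{schennach}. Related corrections have been used for small errors in general moment models \cite{evdokimov} and for drift estimation \cite{waive}.

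Gassiat et al.\ \cite{gassiat} showed that an unknown noise law can be identified when the signal has two suitably dependent components. Proposition~\ref{prop:blind} starts from their Fourier identity but does not need their dependence condition. Finally, potential shaping \cite{ng} is a known source of ambiguity in IOC, characterized for entropy-regularized experts in \cite{cao}.

\subsection{The contributions}

The main idea is to use joint moments of consecutive observations, which the occupation measure discards. This leads to three results.
\begin{itemize}
\item We construct an estimator that consists of two linear least-squares problems and has no value function. It attains the rate $M^{-1/2}$ for the cost parameter in the cases listed in Theorem~\ref{thm:main}, and a polynomial rate in the remaining one. To our knowledge, no rate was previously established for the problem of \cite{source} with polynomial data, even for known noise.
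\item The noise distribution is not needed. Two consecutive observations identify it, even for dynamics that are only continuous (Proposition~\ref{prop:blind}). For polynomial dynamics, each of its moments is estimated at the rate $M^{-1/2}$ (Lemma~\ref{lem:cal}).
\item First-order methods have been criticized for certifying only local optimality \cite{prior}. We show that, for a nondegenerate interior expert, the solutions of the first-order conditions form exactly the linear span of the costs for which the expert is globally optimal (Proposition~\ref{prop:complete}). For matched nonlinearities we compute this span (Proposition~\ref{prop:shaping}).
\end{itemize}
The price is a narrower model than in \cite{source}. The rates require polynomial data and additive process noise, and the observation noise must be centered and independent over time.

\textit{Notations:} We write $\eta=(x,a)$ for a state-action pair. On functions, the subscripts $x$ and $a$ denote Jacobians, and gradients are row vectors. On vectors, they denote the state and action blocks. An empty matrix product is the identity. The symbols $\adj$, $\otimes$ and $\cum$ denote the adjugate, the Kronecker product and the joint cumulant. Constants $c,C>0$ may change from line to line. They may depend on the model, but not on $M$.

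\section{Problem formulation}

Let $X\subset\R^n$ and $A\subset\R^{n_a}$ be compact, and consider
\begin{equation}\label{eq:dyn}
x_{t+1}=\Pi\big(f(x_t,a_t)+w_t\big).
\end{equation}
The $w_t$ are i.i.d., bounded and centered, with a known law that may be degenerate. The continuous map $\Pi$ returns the state to $X$ and is the identity on $X$. It can be omitted if $X$ is invariant. The running costs are $\ell_\theta=\theta^\top\varphi$, the discount factor is $\alpha\in(0,1)$, and
\[
J_\ell(\eta):=\E\sum_{t\ge0}\alpha^t\ell(\eta_t).
\]
Except in Proposition~\ref{prop:blind}, $f$ and $\varphi$ are known polynomials.

The transition kernel is weak Feller. Hence each continuous cost $\ell$ has a continuous value function $V_\ell$ that solves Bellman's equation, and an optimal deterministic stationary policy \cite[Ch.~9]{bertsekas}. A policy is optimal if and only if Bellman's inequality is almost surely (a.s.) tight along its path.

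From now on $(\eta_t)$ is the expert's process, whose initial law is unknown. Let $\mu_t$ be the law of $\eta_t$, let $\mu_\Sigma:=\sum_t\alpha^t\mu_t$, and let $Z$ be the support of $\mu_\Sigma$. We also set $m_t:=f(\eta_t)$ and $\cF_t:=\sigma(\eta_0,\dots,\eta_t)$.

\begin{assumption}[Expert policy]\label{as:expert}
The expert uses a stationary Markov policy that is optimal for $\bar\ell=\ell_{\bar\theta}$, where $b^\top\bar\theta=1$ for a known vector $b$. There is $\delta>0$ such that a.s.\ $f(\eta')+w_t\in X$ for all $t$ and all $\eta'\in X\times A$ with $|\eta'-\eta_t|\le\delta$.
\end{assumption}

The vector $b$ fixes the scale of the cost, and the second condition says that $\Pi$ is inactive near the expert. We call the expert \emph{interior} if $X\times A$ contains a neighbourhood of $Z$.

\begin{assumption}[Persistent excitation, as in \cite{source}]\label{as:pe}
For a known $N_0\ge1$, the measure $\mu_\Sigma$ is absolutely continuous with respect to $\mu^{N_0}:=\sum_{t<N_0}\alpha^t\mu_t$.
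\end{assumption}

\begin{assumption}[Observation noise]\label{as:noise}
The data are $M$ independent copies of $(y_t)_{t=0}^N$, where $y_t=\eta_t+v_t$. The $v_t$ are i.i.d.\ and independent of $(\eta_t)$. Their law $\nu$ is centered, has finite moments of all orders, and is otherwise unknown.
\end{assumption}

We need the effect of a small change of action to be removable or to remain under control. Define the reachability matrix
\[
R(\eta_0,\dots,\eta_k):=\big[f_x(\eta_k)\cdots f_x(\eta_{i+1})f_a(\eta_i)\big]_{i=0}^{k},
\]
with the blocks placed side by side.

\begin{assumption}[Controllability or stabilizability]\label{as:ctrl}
One of the following holds.
\begin{enumerate}
\item[(a)] The system and the policy are deterministic, and the expert is interior. For a known $H\ge1$, the matrices $R=R(\eta_t,\dots,\eta_{t+H-1})$ satisfy $RR^\top\succeq cI$ a.s.\ for all $t$.
\item[(b)] There are known polynomial matrices $K(\eta)$ and $D(\eta)$ such that $a+K(\eta)d\in A$ and $a+D(\eta)\zeta\in A$ for all $\eta\in Z$ and $|d|,|\zeta|\le\delta$. In some induced norm, $F:=f_x+f_aK$ satisfies $\|F\|\le L$ on $Z$, where $0<L<1/\alpha$. For an interior expert, $D=I$.
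\end{enumerate}
\end{assumption}

Case (b) allows any process noise, and $K$ is a design choice that is unrelated to the expert's policy. It also allows saturation. For example, if $A=[-1,1]^{n_a}$ and $\alpha\|f_x\|<1$ on $Z$, one can take
\begin{equation}\label{eq:box}
K=0,\qquad D=\mathrm{diag}(1-a_j^2).
\end{equation}

The next assumption replaces knowledge of $\nu$ and can be dropped if $\nu$ is known. Let $\cH$ be the finite-dimensional space spanned by the partial derivatives of order at least two of the components of $f$.

\begin{assumption}[Self-calibration]\label{as:cal}
\leavevmode
\begin{enumerate}
\item[(i)] If $h\in\cH$ and $\E[h(\eta_1)\mid\eta_0]=0$ a.s., then $h=0$.
\item[(ii)] There are known polynomials $s$ and $\Psi$ with $s(x)a=\Psi(x,f(x,a))$ and $\mathbb P(s(x_1)\ne0)>0$. Either $s\equiv1$, or $v_{t,x}$ and $v_{t,a}$ are independent.
\end{enumerate}
\end{assumption}

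Part (i) is a rank condition that is automatic if $\deg f\le2$, and Section~\ref{sec:examples} verifies it for a class of arbitrary degree. For a control-affine system $f=f_0(x)+B(x)a$, the identity in (ii) holds with $s=\det(B^\top B)$ and $\Psi(x,m)=\adj(B^\top B)B^\top(m-f_0)$.

A \emph{competitor} is a process $(\eta_t')$ that starts from $x_0'=x_0$, has $\cF_t$-measurable actions $a_t'\in A$, and follows \eqref{eq:dyn} with the same $w_t$. Every deterministic Markov policy defines a competitor, and Bellman's inequality holds along every competitor. Thus the costs that explain the expert form the convex cone $\cC:=\{\theta:\gap(\theta)=0\}$, where
\[
\gap(\theta):=J_{\ell_\theta}(\eta)-\inf_{\eta'}J_{\ell_\theta}(\eta').
\]
This gap is the Bellman residual of $\ell_\theta$ integrated against $\mu_\Sigma$. Write $\Delta_t:=\eta_t'-\eta_t$ and $\|\Delta\|^2:=\E\sum_t\alpha^t|\Delta_t|^2$. The following nondegeneracy condition is used only where it is stated.

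\begin{assumption}[Quadratic growth]\label{as:qg}
There is $c>0$ such that $J_{\bar\ell}(\eta')-J_{\bar\ell}(\eta)\ge c\|\Delta\|^2$ for every competitor.
\end{assumption}

We call the cost \emph{identifiable} if $\bar\theta$ is the only $\theta\in\cC$ with $b^\top\theta=1$. This is necessary for consistent estimation, even from exact data. It is equivalent to $\spn\cC=\R\bar\theta$, as is seen by adding a large multiple of $\bar\theta$ to an element of $\cC$.

\begin{problem}
Under Assumptions~\ref{as:expert}--\ref{as:cal}, estimate an identifiable $\bar\theta$ by convex optimization, without knowing $\nu$, and determine the rate of convergence.
\end{problem}

\section{The algorithm construction}

Assumptions~\ref{as:expert}--\ref{as:cal} are in force in this section and the next. We first describe $\cC$ by polynomial equations in consecutive state-action pairs. We then remove the noise from these equations.

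\subsection{The noiseless case}

In case (a), let $R=R(\eta_0,\dots,\eta_H)$. Let $j_\ell$ be the gradient of $\sum_{k=0}^H\alpha^k\ell(\eta_k)$ with respect to $(a_0,\dots,a_H)$ along the dynamics. Its $i$-th block is
\[
\alpha^i\ell_a(\eta_i)+\sum_{k=i+1}^H\alpha^k\ell_x(\eta_k)f_x(\eta_{k-1})\cdots f_x(\eta_{i+1})f_a(\eta_i).
\]
Define the residual
\begin{equation}\label{eq:resa}
e_\ell(\eta_0,\dots,\eta_H):=j_\ell\big[\det(RR^\top)I-R^\top\adj(RR^\top)R\big].
\end{equation}
Along the expert's path, the bracket is a positive multiple of the orthogonal projector onto $\ker R$. The future is a function of $\eta_t$, so we may set $g_\ell(\eta_t):=e_\ell(\eta_t,\dots,\eta_{t+H})$.

In case (b), let $\ell^K:=\ell_x+\ell_aK$ and define the costate
\begin{equation}\label{eq:costate}
\Lambda_t:=\E\Big[\sum_{k\ge1}\alpha^k\ell^K(\eta_{t+k})F(\eta_{t+k-1})\cdots F(\eta_{t+1})\,\Big|\,\cF_t\Big].
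\end{equation}
The series converges uniformly because $\alpha L<1$. By the Markov property, $\Lambda_t=\Lambda^\ell(m_t)$ for a bounded function $\Lambda^\ell$. We set $g_\ell(\eta_t):=(\ell_a+\Lambda_tf_a)(\eta_t)D(\eta_t)$. For $H\ge1$, the truncated residual is
\begin{multline}\label{eq:resb}
e_\ell(\eta_0,\dots,\eta_H):=\ell_a(\eta_0)D(\eta_0)\\
+\sum_{k=1}^H\alpha^k\ell^K(\eta_k)F(\eta_{k-1})\cdots F(\eta_1)f_a(\eta_0)D(\eta_0).
\end{multline}

In both cases $e_\ell$ is a known polynomial that depends linearly on $\ell$. The first-order conditions define the subspace
\[
\cN:=\{\theta:g_{\ell_\theta}=0\ \ \mu_\Sigma\text{-a.e.}\}.
\]
To compare $\cN$ with $\cC$, we use a stochastic version of the expansion behind Mangasarian's sufficiency theorem \cite{mangasarian}. It requires no smoothness of the policy or of the value function.

\begin{lemma}\label{lem:expand}
Let $\ell$ and $K$ be polynomial, and let $\Lambda_t$ be uniformly bounded $\cF_t$-measurable row vectors. With all functions evaluated at $\eta_t$, put
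\[
G_t:=\ell_a+\Lambda_tf_a,\qquad\lambda_t:=\ell_x+\Lambda_tf_x+G_tK,
\]
and suppose that $\Lambda_t=\alpha\E[\lambda_{t+1}\mid\cF_t]$. Then every competitor satisfies
\[
\Big|J_\ell(\eta')-J_\ell(\eta)-\E\sum_t\alpha^tG_tu_t\Big|\le C\|\Delta\|^2,
\]
where $d_t:=x_t'-x_t$ and $u_t:=a_t'-a_t-K(\eta_t)d_t$.
\end{lemma}

\begin{proof}
Let $\tilde d_{t+1}:=f(\eta_t')-f(\eta_t)$, which is $\cF_t$-measurable. Taylor's formula for $\ell+\Lambda_tf$ gives
\[
\ell(\eta_t')-\ell(\eta_t)=\lambda_td_t-\Lambda_t\tilde d_{t+1}+G_tu_t+O(|\Delta_t|^2).
\]
We have $d_{t+1}=\tilde d_{t+1}$ when $|\Delta_t|\le\delta$, and both vectors are always bounded. Hence they differ by $O(|\Delta_t|^2)$, and
\[
\E[\Lambda_t\tilde d_{t+1}]=\alpha\E[\lambda_{t+1}d_{t+1}]+O(\E|\Delta_t|^2).
\]
Multiply by $\alpha^t$ and sum. The terms containing $\lambda$ telescope to $\E[\lambda_0d_0]=0$.
\end{proof}

The costate \eqref{eq:costate} satisfies the hypothesis, since $\lambda_t=\ell^K+\Lambda_tF$.

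\begin{proposition}\label{prop:complete}
\leavevmode
\begin{enumerate}
\item[(i)] It holds that $\cC\subset\cN$.
\item[(ii)] If the expert is interior and Assumption~\ref{as:qg} holds, then $\cN=\spn\cC$. In particular, $\cN=\R\bar\theta$ if and only if the cost is identifiable.
\item[(iii)] In the setting \eqref{eq:box}, let Assumption~\ref{as:qg} hold, and let $\bar G_t$ denote $G_t$ for $\bar\ell$. Suppose strict complementarity, that is, $\bar G_{t,j}a_{t,j}<0$ a.s.\ on $\{|a_{t,j}|=1\}$. Then $\gap(\bar\theta+\varepsilon\theta)=o(\varepsilon^2)$ for all $\theta\in\cN$. In particular, $\cN=\R\bar\theta$ if $\gap(\theta)\ge c|\theta-\bar\theta|^2$ near $\bar\theta$ on $\{b^\top\theta=1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part 1 (Statement (i) in case (a)):}
Let the expert be optimal for $\ell$. Then a.s.\ $(a_t,\dots,a_{t+H})$ minimizes $\sum_{k=0}^H\alpha^k\ell(\eta_{t+k})$ among the action sequences that lead from $x_t$ to $x_{t+H+1}$. All nearby sequences are admissible, and the endpoint map has the surjective Jacobian $R$. By Lagrange's theorem, $j_\ell$ lies in the row space of $R$, so $e_\ell=0$.

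\textbf{Part 2 (Statement (i) in case (b)):}
Fix a time $\tau$ and a number $L_1$ with $\max(1,L)<L_1<1/\alpha$. There is $\delta_0>0$ such that, whenever $|d_t|\le\delta_0$, the action $a_t'=a_t+K(\eta_t)d_t$ is admissible and gives
\[
|d_{t+1}|\le|F(\eta_t)d_t|+C|d_t|^2\le L_1|d_t|.
\]
Here $|\cdot|$ is the norm that induces $\|\cdot\|$.

For small $\varepsilon$, let the competitor follow the expert before time $\tau$ and take $a_\tau'=a_\tau+\varepsilon D(\eta_\tau)g_\ell(\eta_\tau)^\top$. Then $|d_{\tau+1}|\le C_0|\varepsilon|$. Let $k_\varepsilon$ be the largest integer with $C_0|\varepsilon|L_1^{k_\varepsilon}\le\delta_0$. The competitor uses $a_t'=a_t+K(\eta_t)d_t$ for the next $k_\varepsilon$ steps, so that $u_t=0$ there, and $a_t'=a_t$ afterwards.

The times after $\tau+k_\varepsilon$ contribute $O(\alpha^{k_\varepsilon})$ to both sums in Lemma~\ref{lem:expand}. Moreover,
\[
\alpha^{k_\varepsilon}=(\alpha L_1)^{k_\varepsilon}L_1^{-k_\varepsilon}=o(\varepsilon).
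\]
The earlier times contribute to $\|\Delta\|^2$ at most
\[
C|\varepsilon|\sum_{k=0}^{k_\varepsilon}(\alpha L_1)^k\,|\varepsilon|L_1^k.
\]
This is $o(\varepsilon)$ by dominated convergence, since $|\varepsilon|L_1^k\le\delta_0/C_0$ in the sum. Therefore
\[
0\le J_\ell(\eta')-J_\ell(\eta)=\varepsilon\alpha^\tau\E\big[g_\ell(\eta_\tau)g_\ell(\eta_\tau)^\top\big]+o(\varepsilon).
\]
Taking $\varepsilon<0$ shows that $g_\ell(\eta_\tau)=0$ a.s.

\textbf{Part 3 (Statement (ii)):}
Let $\theta\in\cN$ and $\ell=\ell_\theta$. We claim that Lemma~\ref{lem:expand} applies with $G_t=0$. In case (b) this is immediate because $D=I$.

In case (a), consider the window $t,\dots,t+H$. Since $e_\ell=0$, there is a unique row vector $\Lambda_{t+H}$ with $j_\ell+\alpha^H\Lambda_{t+H}R=0$. It is uniformly bounded because $RR^\top\succeq cI$. Define the earlier multipliers of the window by
\[
\Lambda_{i-1}=\alpha\big(\ell_x(\eta_i)+\Lambda_if_x(\eta_i)\big).
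\]
The blocks of $j_\ell+\alpha^H\Lambda_{t+H}R=0$ then read $\ell_a(\eta_i)+\Lambda_if_a(\eta_i)=0$.

On the overlap $t+1,\dots,t+H$ with the next window, the difference $\Lambda^\circ$ of the two sets of multipliers satisfies $\Lambda_i^\circ f_a(\eta_i)=0$ and $\Lambda_{i-1}^\circ=\alpha\Lambda_i^\circ f_x(\eta_i)$. Thus $\Lambda_{t+H}^\circ R(\eta_{t+1},\dots,\eta_{t+H})=0$, and $\Lambda^\circ=0$ by controllability. The multipliers therefore form one bounded sequence, which is $\cF_0$-measurable. This proves the claim with $K=0$.

It follows that $|J_\ell(\eta')-J_\ell(\eta)|\le C\|\Delta\|^2$ for all competitors, however far they are from the expert. By Assumption~\ref{as:qg},
\[
J_{\bar\ell+\varepsilon\ell}(\eta')-J_{\bar\ell+\varepsilon\ell}(\eta)\ge(c-C|\varepsilon|)\|\Delta\|^2.
\]
Hence $\bar\theta+\varepsilon\theta\in\cC$ for small $\varepsilon$, and $\theta\in\spn\cC$.

\textbf{Part 4 (Statement (iii)):}
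Here $u_t=a_t'-a_t$. By (i), $\bar G_{t,j}=0$ when $|a_{t,j}|<1$. Together with strict complementarity, this gives $\bar G_tu_t=\sum_j|\bar G_{t,j}||u_{t,j}|$. Lemma~\ref{lem:expand} and Assumption~\ref{as:qg} then yield a constant $c'>0$ with
\[
J_{\bar\ell}(\eta')-J_{\bar\ell}(\eta)\ge c'\Big(\E\sum_{t,j}\alpha^t|\bar G_{t,j}||u_{t,j}|+\|\Delta\|^2\Big).
\]
Let $\theta\in\cN$, and let $G_t$ belong to $\ell_\theta$. Add $\varepsilon$ times the expansion for $\ell_\theta$ and minimize over each $|u_{t,j}|$. For small $\varepsilon$ this gives
\[
\gap(\bar\theta+\varepsilon\theta)\le\frac{\varepsilon^2}{2c'}\,\E\sum_{t,j}\alpha^t\Big(|G_{t,j}|-\frac{c'|\bar G_{t,j}|}{|\varepsilon|}\Big)_+^2.
\]
We have $G_{t,j}=0$ when $|a_{t,j}|<1$, and $\bar G_{t,j}\ne0$ otherwise. The expectation thus tends to zero by dominated convergence.
\end{proof}

The proof also gives a sufficient condition for Assumption~\ref{as:qg}. If $X$ is invariant and the expert is interior, the excess cost is exactly the expected discounted sum of the Taylor remainders of the Hamiltonian $\bar\ell+\Lambda_tf$. Uniform strong convexity of the Hamiltonian is therefore enough.

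\subsection{Moment estimation under an unknown noise distribution}

\subsubsection{What the observations determine}

When $\nu$ is unknown, the noisy occupation measure does not determine the cost. Consider two experts in steady state with centered laws $\mu$ and $\mu'$, such as two scalar linear quadratic regulators with different gains. If the first is observed with noise law $\mu'$ and the second with noise law $\mu$, then every $y_t$ has the law $\mu*\mu'$ in both experiments. Pairs of observations remove this obstruction.

\begin{proposition}\label{prop:blind}
Let $f$ be continuous, with $f(x,\cdot)$ injective on $A$ for each $x\in X$. Among all initial laws and policies with $m_0+w_0\in X$ a.s., and all centered noise laws, the law of $(y_0,y_{1,x})$ determines $\mu_0$ and $\nu$.
\end{proposition}

\begin{proof}
Write $y_{1,x}=f(\eta_0)+\xi$ with $\xi=w_0+v_{1,x}$, and let $\phi_\xi$ be the characteristic function of $\xi$. The function
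\[
\Theta(\zeta,\omega):=\E\exp\big(\zeta^\top\eta_0+i\omega^\top f(\eta_0)\big)
\]
is entire in $\zeta$. Let primes denote a second model with the same observed law. Equate the characteristic functions of $(y_0,y_{1,x})$, and also those of $y_0$. For small imaginary $\zeta$ the factors coming from $v_0$ can be cancelled, which gives
\[
\phi_\xi(\omega)\Theta(\zeta,\omega)\Theta'(\zeta,0)=\phi_{\xi'}(\omega)\Theta'(\zeta,\omega)\Theta(\zeta,0).
\]
By analytic continuation this holds for all $\zeta$.

The support function of a compact set is differentiable almost everywhere. Hence there is $u$ such that $u^\top\eta$ has unique maximizers $\eta_*$ and $\eta_*'$ on the supports of $\mu_0$ and $\mu_0'$. Put $\zeta=\varrho u$, divide by $\Theta(\zeta,0)\Theta'(\zeta,0)$, and let $\varrho\to\infty$. The tilted laws concentrate at the maximizers, so $\xi+f(\eta_*)$ and $\xi'+f(\eta_*')$ have the same law. Since $\xi$ and $\xi'$ are centered, they have the same law too.

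The characteristic function of a bounded random vector is analytic, and hence nonzero on a dense set. We may thus cancel $w_0$ and conclude that the state noise has the same law in both models. The characteristic functions of $(x_0,m_0)$ then agree near the origin, and so everywhere. Since $\eta\mapsto(x,f(\eta))$ is a continuous injection on $X\times A$, we get $\mu_0=\mu_0'$. Cancelling $\mu_0$ from the law of $y_0$ gives $\nu=\nu'$.
\end{proof}

\subsubsection{Noise moments from the system dynamics}\label{sec:cal}

For polynomial $f$, the limit above can be replaced by finitely many algebraic steps. On polynomials, define
\[
(Th)(\eta):=\E\,h(\eta+v_0)=\sum_\beta\frac{\E[v_0^\beta]}{\beta!}\,\partial^\beta h(\eta).
\]
This is the triangular moment map used in \cite{source}. Its inverse is again a differential operator, with constant term one and no first-order terms. Its coefficients are polynomials in the moments of $\nu$. In particular, $T$ is a bijection of $\cH$, and the components of $T^{-1}f-f$ lie in $\cH$.

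For a polynomial in several time slots, we apply $T^{-1}$ in each slot. Independence of the noise over time gives
\begin{equation}\label{eq:unbiased}
\E\big[(T^{-1}h)(y_t,\dots,y_{t+H})\mid(\eta_k)_{k\ge0}\big]=h(\eta_t,\dots,\eta_{t+H}).
\end{equation}
Let the vector $\chi$ list a basis of $\cH$, and let $z$ list the monomials in $\eta$ of degree at most $d_z$. The moments of $\nu$ up to a given order $d$ are obtained in four steps.

\emph{Step 1.} We have $T^{-1}f=f+\Gamma\chi$ for some matrix $\Gamma$. Now let $\xi:=w_1+v_{2,x}$, so that $y_{2,x}=m_1+\xi$. By \eqref{eq:unbiased},
\begin{equation}\label{eq:iv}
\E\big[(y_{2,x}-f(y_1)-\Gamma\chi(y_1))\,z(y_0)^\top\big]=0.
\end{equation}
This linear equation determines $\Gamma$, see Lemma~\ref{lem:rank} below.

\emph{Step 2.} Let $\tilde\xi:=y_{2,x}-f(y_1)-\Gamma\chi(y_1)$. Averaging over $v_1$ shows that $\E[\tilde\xi\,h(y_{2,x})]=\E[\xi\,h(m_1+\xi)]$ for every polynomial $h$. A joint cumulant involves only moments that contain its first argument at most once, and $\xi$ is independent of $m_1$. Hence
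\[
\cum\big(\tilde\xi_{j_1},(y_{2,x})_{j_2},\dots,(y_{2,x})_{j_k}\big)=\cum(\xi_{j_1},\dots,\xi_{j_k}).
\]
Subtracting the known cumulants of $w_1$ gives those of the state noise.

\emph{Step 3.} We have $(y_{1,x},y_{2,x})=(x_1,m_1)+(v_{1,x},\xi)$, where $(x_1,m_1)$, $v_{1,x}$ and $\xi$ are independent. Another subtraction gives the cumulants, and hence the moments, of $(x_1,m_1)$.

\emph{Step 4.} If $s\equiv1$, then $\eta_1=(x_1,\Psi(x_1,m_1))$. Subtracting the cumulants of $\eta_1$ from those of $y_1$ gives the cumulants of $\nu$. Otherwise, fix an even $k\ge d$. For $|\beta|\le d$, Step 3 provides
\[
\E[s(x_1)^ka_1^\beta]=\E\big[s(x_1)^{k-|\beta|}\Psi(x_1,m_1)^\beta\big].
\]
The polynomial $T^{-1}(s^k)$ involves only the state noise, and independence of the two noise blocks gives
\[
\E\big[(T^{-1}(s^k))(y_{1,x})\,y_{1,a}^\beta\big]=\E\big[s(x_1)^k(a_1+v_{1,a})^\beta\big].
\]
Expanding the right-hand side yields a triangular system for the moments of $v_{1,a}$, with diagonal entries $\E[s(x_1)^k]>0$. The mixed moments of $\nu$ follow by independence.

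\subsection{The complete algorithm}

Define the matrix $\cG$ by
\[
\cG\theta:=\int z\otimes g_{\ell_\theta}^\top\,\mathrm d\mu^{N_0}.
\]
To estimate it, let $h_\theta(\eta_0,\dots,\eta_H):=z(\eta_0)\otimes e_{\ell_\theta}(\eta_0,\dots,\eta_H)^\top$, and let $d$ bound the degree of $h_\theta$ in each slot. In case (b), $d$ does not depend on $H$.

\begin{algorithm}[H]
\caption{IOC under noise of unknown distribution}\label{alg}
\begin{algorithmic}[1]
\Require $M$ trajectories with $N=N_0+H$, and a degree $d_z$.
\State On the first half of the data, solve the empirical version of \eqref{eq:iv} for $\Gamma$ by least squares.
\State On the same half, carry out Steps 2--4 with empirical moments. Form $\hat T$ from the estimated moments up to order $d$.
\State Let $\hat\cG\theta$ be the average over the second half of
\[
\sum_{t<N_0}\alpha^t(\hat T^{-1}h_\theta)(y_t,\dots,y_{t+H}).
\]
\State \textbf{Return} a minimizer $\hat\theta$ of $|\hat\cG\theta|^2$ subject to $b^\top\theta=1$.
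\end{algorithmic}
\end{algorithm}

In case (b), $\hat T^{-1}$ acts on each factor in \eqref{eq:resb} separately. For fixed polynomial degrees, the number of arithmetic operations is then polynomial in $n$, $n_a$, the number of features, $N$ and $M$.

\section{Consistency analysis}

The first lemma shows that finitely many instruments carry all the information in the first-order conditions. This is why no degree has to grow with $M$.

\begin{lemma}\label{lem:rank}
There is a finite $d_*$ such that, for all $d_z\ge d_*$, we have $\ker\cG=\cN$ and the matrix $\E[\chi(y_1)z(y_0)^\top]$ has full row rank.
\end{lemma}

\begin{proof}
The kernels of $\cG$ contain $\cN$ and decrease with $d_z$, so they are eventually constant. If $\theta$ lies in all of them, then $g_{\ell_\theta}$ is orthogonal in $L^2(\mu^{N_0})$ to every polynomial. The support is compact, so $g_{\ell_\theta}=0$ $\mu^{N_0}$-a.e. Assumption~\ref{as:pe} gives $\theta\in\cN$.

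The left kernels of the second matrix are eventually constant as well. If a vector $\gamma$ lies in all of them, then $\E[T(\gamma^\top\chi)(\eta_1)\,(Th)(\eta_0)]=0$ for every polynomial $h$. Since $T$ is onto, $\E[T(\gamma^\top\chi)(\eta_1)\mid\eta_0]=0$. Assumption~\ref{as:cal}(i) gives $T(\gamma^\top\chi)=0$, so $\gamma=0$.
\end{proof}

From here on we fix $d_z\ge d_*$. The next lemma controls the calibration error.

\begin{lemma}\label{lem:cal}
The largest error $\epsilon_M$ in the coefficients of $\hat T^{-1}$ up to order $d$ is $O_P(M^{-1/2})$.
\end{lemma}

\begin{proof}
Section~\ref{sec:cal} expresses these coefficients as rational functions of finitely many moments of $(y_0,y_1,y_2)$. The only divisions are by the Gram determinant of the matrix in Lemma~\ref{lem:rank} and by $\E[s(x_1)^k]$, and both are positive. The functions are therefore Lipschitz near the true moments. Each empirical moment has variance $O(1/M)$.
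\end{proof}

The remaining difficulty is the growth of the noise in long matrix products. In case (b), let $\tilde L\ge L$ satisfy
\begin{equation}\label{eq:Ltilde}
\sup_{\eta\in Z}\E\big\|(T^{-1}F)(\eta+v_0)\big\|^2\le\tilde L^2.
\end{equation}

\begin{lemma}\label{lem:G}
In case (a), $\|\hat\cG-\cG\|=O_P(M^{-1/2})$. In case (b), if $H=O(\log M)$, then
\begin{equation}\label{eq:rate}
\|\hat\cG-\cG\|=O_P\Big((\alpha L)^H+M^{-1/2}\sum_{k=0}^H(\alpha\tilde L)^k\Big).
\end{equation}
The first term is absent if $F$ is a constant nilpotent matrix and $H\ge n$.
\end{lemma}

\begin{proof}
Condition on the first half of the data, and work on the event $H\epsilon_M\le1$. Its probability tends to one by Lemma~\ref{lem:cal}. In case (a), $h_\theta$ is a fixed polynomial. By \eqref{eq:unbiased}, each entry of $\hat\cG$ has bias $O(\epsilon_M)$ and variance $O(1/M)$.

In case (b), fix an instrument and a feature. The $k$-th term of \eqref{eq:resb} is $\alpha^k$ times a product of $k+1$ factors at distinct times, where the instrument is absorbed into the factor at the earliest time. Given the true trajectory, the corrected factors are independent. Their conditional means differ from the true factors by $O(\epsilon_M)$. The two outer factors have bounded conditional second moments. By \eqref{eq:Ltilde}, each of the $k-1$ inner factors has conditional second moment at most $(\tilde L+C\epsilon_M)^2$.

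For $k\le H$, the condition $H\epsilon_M\le1$ gives $(L+C\epsilon_M)^k\le C'L^k$, and likewise for $\tilde L$. Replacing the factors one at a time shows that the $k$-th term has bias at most $C(k+1)\epsilon_M(\alpha L)^k$. These biases sum to $O(\epsilon_M)$. By submultiplicativity and conditional independence, the average of the $k$-th term has standard deviation at most $CM^{-1/2}(\alpha\tilde L)^k$.

Finally, the terms of \eqref{eq:costate} with $k>H$ sum to $O((\alpha L)^H)$. They vanish if $F$ is constant, $F^n=0$ and $H\ge n$. The claim follows from the inequalities of Minkowski and Chebyshev.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:expert}--\ref{as:cal} hold, let $d_z\ge d_*$, and suppose that $\cN=\R\bar\theta$. For an interior expert that satisfies Assumption~\ref{as:qg}, this last condition is equivalent to identifiability of the cost. Then Algorithm~\ref{alg} satisfies
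\[
|\hat\theta-\bar\theta|=O_P(M^{-1/2})
\]
in each of the following situations:
\begin{enumerate}
\item[(i)] in case (a), with fixed trajectory length and for every $\nu$;
\item[(ii)] in case (b) with $F$ constant and nilpotent, with $H=n$ and for every $\nu$;
\item[(iii)] in case (b) with $\alpha\tilde L<1$, with $H=\lceil\log M/(2\log(1/(\alpha L)))\rceil$. This includes every $\nu$ if $F$ is constant.
\end{enumerate}
In case (b) with $\alpha\tilde L>1$, the choice $H=\lceil\log M/(2\log(\tilde L/L))\rceil$ gives
\[
|\hat\theta-\bar\theta|=O_P(M^{-\gamma}),\qquad\gamma=\frac{\log(1/(\alpha L))}{2\log(\tilde L/L)}>0.
\]
Moreover, under Assumption~\ref{as:qg}, a deterministic stationary policy that is optimal for $\hat\theta$ has true excess cost at most $C|\hat\theta-\bar\theta|^2$. This is $O_P(1/M)$ in (i)--(iii).
\end{theorem}

\begin{proof}
The equivalence is Proposition~\ref{prop:complete}(ii). By Lemma~\ref{lem:rank}, $\cG\bar\theta=0$ and
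\[
\sigma:=\min\{|\cG\theta|:b^\top\theta=0,\ |\theta|=1\}>0.
\]
Since $|\hat\cG\hat\theta|\le|\hat\cG\bar\theta|$ and $b^\top(\hat\theta-\bar\theta)=0$,
\[
(\sigma-\|\hat\cG-\cG\|)\,|\hat\theta-\bar\theta|\le|\hat\cG(\hat\theta-\bar\theta)|\le2|\bar\theta|\,\|\hat\cG-\cG\|.
\]
Thus $\hat\theta$ inherits the rate of $\hat\cG$, and (i) and (ii) follow from Lemma~\ref{lem:G}. In (iii), the sum in \eqref{eq:rate} is bounded and $(\alpha L)^H\le M^{-1/2}$. If $F$ is constant, then $T^{-1}F=F$ and we can take $\tilde L=L$. If $\alpha\tilde L>1$, the stated $H$ makes both terms of \eqref{eq:rate} of order $M^{-\gamma}$.

For the last claim, let $\eta'$ be the competitor generated by the new policy, and put $\ell=\bar\ell-\ell_{\hat\theta}$. Optimality for $\hat\theta$ and the Lipschitz continuity of $\varphi$ give
\begin{align*}
c\|\Delta\|^2&\le J_{\bar\ell}(\eta')-J_{\bar\ell}(\eta)\\
&\le J_\ell(\eta')-J_\ell(\eta)\le C|\hat\theta-\bar\theta|\,\|\Delta\|.
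\end{align*}
Hence $\|\Delta\|\le(C/c)|\hat\theta-\bar\theta|$, and the claim follows.
\end{proof}

\begin{remark}[Choice of degree]
The smallest valid $d_*$ need not be known. Take the smallest $d_z$ for which the empirical versions of $\sigma$ and of the least singular value of the matrix in Lemma~\ref{lem:rank}, acting on row vectors, both exceed $1/\log M$. The estimation errors decay polynomially, so this rule selects $d_*$ with probability tending to one.
\end{remark}

\begin{remark}[Optimality of the rate]
Let $f(x,a)=a$, $w_t=0$, $x_0=0$, $X=A=[-1,1]$ and $\bar\ell=x^2+a^2-2\vartheta x$ with $|\vartheta|\le1/2$. The expert always plays $\alpha\vartheta/(1+\alpha)$. With known Gaussian noise and fixed $N$, this is a Gaussian location model, whose minimax rate is $M^{-1/2}$. The rate in (i) and (ii) therefore cannot be improved.
\end{remark}

\section{Examples}\label{sec:examples}

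\subsection{Systems with matched nonlinearities}

Consider
\begin{equation}\label{eq:matched}
f(x,a)=A_0x+B\big(a+p(x)\big),
\end{equation}
where $(A_0,B)$ is controllable, $B$ has full column rank, and $p$ is any polynomial. This covers Euler discretizations of fully actuated mechanical systems with constant inertia and polynomial forces. Suppose that the expert is interior. Suppose also that, on some open ball $U$, Lebesgue measure is absolutely continuous with respect to the law of $m_0$.

Choose $K_0$ such that $F_0:=A_0+BK_0$ is nilpotent. Assumption~\ref{as:ctrl}(b) holds with $K=K_0-p_x$ and $F=F_0$, since a nilpotent matrix is arbitrarily small in a suitable norm. Assumption~\ref{as:cal}(ii) holds with $s\equiv1$.

For Assumption~\ref{as:cal}(i), note that each $h\in\cH$ depends only on $x$. If $\E[h(x_1)\mid\eta_0]=0$, then the polynomial $m\mapsto\E\,h(m+w_0)$ vanishes on $U$. It has the same leading part as $h$, so $h=0$.

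It remains to decide identifiability. Let the features be one polynomial $r(x,a)$, whose weight in $\bar\ell$ is normalized to one, and polynomials $q_1(x),\dots,q_k(x)$. We call $q$ a \emph{shaping term} if
\[
q(x)=\Phi(x)-\alpha\E\,\Phi(A_0x+w_0)
\]
for a polynomial $\Phi$ that is \emph{$B$-invariant}, that is, $\Phi(x+Bu)=\Phi(x)$ for all $u$.

\begin{proposition}\label{prop:shaping}
In this setting, if the expert is optimal for $\ell_\theta$ and $\kappa$ is the weight of $r$ in $\ell_\theta$, then $\ell_\theta-\kappa\bar\ell$ is a shaping term.
\end{proposition}

\begin{proof}
\textbf{Part 1 (The costate is a gradient):}
Let the expert be optimal for a polynomial cost $\ell$, and put $W_\ell(m):=\alpha\E\,V_\ell(m+w_0)$. This function is continuous near $U$, and a.s.
\[
W_\ell(m_0)=\E\Big[\sum_{t\ge1}\alpha^t\ell(\eta_t)\,\Big|\,\cF_0\Big].
\]
For small $d$, start from $x_1'=x_1+d$ and apply
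\[
a_t'=a_t+p(x_t)-p(x_t')+K_0(x_t'-x_t).
\]
This control is admissible and gives $x_t'-x_t=F_0^{t-1}d$. Bellman's inequality, Taylor's formula and \eqref{eq:costate} yield
\[
W_\ell(m+d)\le W_\ell(m)+\Lambda^\ell(m)d+C|d|^2
\]
for almost every $m\in U$. This holds first for rational $d$ and then, by continuity, for all small $d$. Since $\Lambda^\ell$ is bounded and $W_\ell$ is continuous, $W_\ell$ is locally Lipschitz on $U$. By Rademacher's theorem, $\nabla W_\ell=\Lambda^\ell$ a.e.\ on $U$.

Now let $q:=\ell_\theta-\kappa\bar\ell$, which depends only on $x$. Put $\Lambda:=\Lambda^q$ and $W:=W_{\ell_\theta}-\kappa W_{\bar\ell}$. Then $\nabla W=\Lambda$ a.e.\ on $U$. Proposition~\ref{prop:complete}(i) and \eqref{eq:costate} give $\Lambda(m_t)B=0$ and
\begin{equation}\label{eq:rec}
\Lambda(m_t)=\alpha\E\big[\nabla q(x_{t+1})+\Lambda(m_{t+1})F_0\mid\cF_t\big].
\end{equation}

\textbf{Part 2 (The costate is a polynomial):}
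Call $u\in\R^n$ good if there is a polynomial $P$ with $\Lambda(m_t)u=P(m_t)$ a.s.\ for all $t$. Such a $P$ is $B$-invariant. Indeed, on $U$ we have $P=\partial_uW$ and $\nabla W\,B=0$, and distributional derivatives commute.

Suppose that $F_0u$ is good, with polynomial $P$. By $B$-invariance, $P(m_{t+1})=P(A_0x_{t+1})$, which no longer involves the unknown policy. Then \eqref{eq:rec} expresses $\Lambda(m_t)u$ as the average over $w_t$ of a fixed polynomial in $m_t+w_t$. Hence $u$ is good. Since $F_0^nu=0$ is good, every $u$ is good.

\textbf{Part 3 (The potential):}
By Part 2, $\Lambda$ agrees with a polynomial vector field. This field is a gradient on $U$, so it equals $\nabla\tilde W$ for a polynomial $\tilde W$, which is $B$-invariant. Put $\Phi(x):=q(x)+\tilde W(A_0x)$. Then \eqref{eq:rec} reads
\[
\nabla\tilde W(m)=\alpha\E\,\nabla\Phi(m+w_0)
\]
on $U$, and hence everywhere. As $\alpha\ne1$, the additive constant in $\tilde W$ can be chosen so that $\tilde W(m)=\alpha\E\,\Phi(m+w_0)$. Averaging over $w_0$ is injective on polynomials and commutes with translations, so $\Phi$ is $B$-invariant. Thus $q(x)=\Phi(x)-\tilde W(A_0x)$ is a shaping term.
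\end{proof}

Combining Propositions~\ref{prop:complete}(ii) and~\ref{prop:shaping} with Theorem~\ref{thm:main}(ii) replaces the condition on $\cN$ by one that involves only the known model.

\begin{corollary}\label{cor}
In the setting of this subsection, let Assumptions~\ref{as:expert}--\ref{as:noise} and~\ref{as:qg} hold. Suppose that no nontrivial linear combination of $q_1,\dots,q_k$ is a shaping term. Then Algorithm~\ref{alg}, with $d_z\ge d_*$ and $N=N_0+n$, recovers $\bar\theta$ at the rate $M^{-1/2}$ for every noise law $\nu$.
\end{corollary}

\subsection{The linear and the temperature control system}

Both models tested in \cite{source} have the form \eqref{eq:matched}, and both satisfy the condition on the features in Corollary~\ref{cor}.

For the double integrator, $\Phi$ depends only on the position $x_1$. If $\Phi$ has degree $k$, the leading part of the shaping term is a nonzero multiple of $x_1^k-\alpha(x_1+0.1x_2)^k$. This has degree less than two or contains a mixed monomial, so it is not a combination of the features $x_1^2$ and $x_2^2$.

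For the scalar temperature model, $\Phi$ is constant, and a nonzero constant is not a multiple of the feature $(x-x_{\mathrm{ref}})^2$.

In both models $\alpha\|f_x\|<1$ in the Euclidean norm. If the expert saturates, \eqref{eq:box} is therefore available, and Proposition~\ref{prop:complete}(iii) gives a sufficient condition for $\cN=\R\bar\theta$.

\section{Conclusion}

For polynomial systems, IOC under noisy observations reduces to linear algebra on joint moments of consecutive observations. The dynamics determine the noise moments, and the first-order conditions replace the value function. For a nondegenerate interior expert this replacement loses no identifying power. The cost is then estimated at the parametric rate in the cases of Theorem~\ref{thm:main}(i)--(iii).

Two questions remain open. For stochastic systems with non-constant $F$ and large observation noise, we obtain only the rate $M^{-\gamma}$, and we do not know whether it is optimal. For non-polynomial dynamics, Proposition~\ref{prop:blind} gives identification but no rate.

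\end{document}
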